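# Critical mixing rates for adaptive density estimation on random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded density on $\mathbb R^d$ is estimated, in mean integrated squared error, from a random field indexed by $\mathbb Z^N$. Conditions on pairs of sites are known to give the kernel estimator with a deterministic bandwidth its i.i.d. error. We ask what is needed to choose the bandwidth from the data. Suppose that the $\beta$-mixing coefficient between sets of at most two sites at distance $k$ is bounded by a nonincreasing sequence $\varepsilon_k$, and let $r_*=2N+4N/(d+4)$. For a bounded symmetric probability kernel with finite variance, a cross-validation rule asymptotically matches the best deterministic bandwidth if $\varepsilon_k=\mathrm o(k^{-r_*})$, and stays within a bounded factor of it if $\varepsilon_k=\mathrm O(k^{-r_*})$. Otherwise, no estimator stays within a bounded factor for every such field. For cubic observation regions and $\varepsilon_k=Rk^{-r}$, adaptation to all orders of Sobolev smoothness is possible if and only if $r\ge3N$. The lower bounds use stationary ergodic fields in which any three variables are independent.

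*Key words:* Kernel density estimation, Random field, Bandwidth selection, Adaptation, Mixing.
*MSC:* 62G07, 62M40

## 1 Introduction

The quadratic risk of a kernel density estimator depends only on the joint laws of pairs of observations. Biau (2002), extending Bosq (1995), used this to show that the estimator has the same asymptotic error on a random field as on an i.i.d. sample, under assumptions that involve two sites at a time. The optimal bandwidth, however, depends on the unknown density. For i.i.d. data this costs nothing asymptotically, since cross-validation is optimal under boundedness assumptions alone (Stone (1984)). Our aim is to find how much more than two-site mixing is needed for such a conclusion on a field.

For time series, cross-validation and plug-in rules are studied by Hart and Vieu (1990) and Hall, Lahiri and Truong (1995). Adaptive rates have been obtained for $\beta$-mixing coefficients of order $k^{-r}$ with $r>4$ (Comte and Merlevède (2002), Asin and Johannes (2017)) and $r>3$ (Lerasle (2009)). For $\alpha$-mixing with $r>5$, Ammous, Dedecker and Duval (2023) obtain them up to logarithms. Krebs (2018) treats wavelet estimators on fields. These are sufficient conditions, and the mixing coefficients in them involve arbitrarily many observations.

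Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be an $\mathbb R^d$-valued field whose variables have a common bounded density $f$. It is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$. We put $n=n_1\cdots n_N$ and $\ell=\max_kn_k$, assume $\ell\ge3$, and write $\mathbf n\to\infty$ when $\min_kn_k\to\infty$. With $K_h=h^{-d}K(\cdot/h)$, the kernel estimator, its *mean integrated squared error* (MISE) and its best MISE are
$$f_{\mathbf n,h}(x)=\frac1n\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_h(x-X_{\mathbf i}),\qquad M_{\mathbf n}(h)=\mathbf E\|f_{\mathbf n,h}-f\|_2^2,\qquad M^*_{\mathbf n}=\inf_{h>0}M_{\mathbf n}(h).$$
An *estimator* is any measurable $L^2$-valued function of the observations.

For disjoint nonempty finite sets $S,T\subset\mathbb Z^N$, let $\operatorname{dist}(S,T)$ be their distance in the maximum norm, and let
$$\alpha(S,T)=\sup_{E\in\sigma(X_S),\,F\in\sigma(X_T)}|\mathbf P(E\cap F)-\mathbf P(E)\mathbf P(F)|,$$
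$$\beta(S,T)=\tfrac12\|\mathcal L(X_S,X_T)-\mathcal L(X_S)\otimes\mathcal L(X_T)\|.$$
Here $\mathcal L$ denotes the law and $\|\mu\|$ is the total mass of $|\mu|$, so that $2\alpha\le\beta$. Given a positive nonincreasing sequence $\varepsilon=(\varepsilon_k)_{k\ge1}$, we consider three classes of fields.

- $\mathcal X_\beta(\varepsilon)$: $\beta(S,T)\le\varepsilon_{\operatorname{dist}(S,T)}$ whenever $|S|,|T|\le2$.
- $\mathcal X_\alpha(\varepsilon)$: the same condition with $\alpha$ in place of $\beta$.
- $\mathcal X_0(\varepsilon)$: the field is strictly stationary and ergodic, $f$ is continuous, any three of the variables are independent, and for *all* disjoint finite $S,T$,
$$\beta(S,T)\le\Big(\frac{|S|+|T|}4\Big)^4\varepsilon_{\operatorname{dist}(S,T)}.\tag{1}$$

Thus $\mathcal X_0\subset\mathcal X_\beta\subset\mathcal X_\alpha$. Our upper bounds hold on the two larger classes, without stationarity or conditions on joint densities. Our lower bounds hold on the smallest class, where Biau's coefficients vanish at every nonzero lag and $M_{\mathbf n}(h)$ equals its i.i.d. value for every $h$. Conditions such as (1), with a polynomial weight in the cardinalities, are customary for fields (Tran (1990), Carbon, Tran and Wu (1997)). We make no claim of necessity for mixing conditions that are uniform in the cardinalities.

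For $\varepsilon_k=Rk^{-r}$ and cubic regions, the results are summarized below. The first line is the known two-site theory.

| Exponent | What can be achieved in MISE |
|---|---|
| $r>N$ | the i.i.d. rate, if the smoothness is known |
| $r\le2N$ | no adaptation: an estimator with the optimal rate at one smoothness has no better rate on smoother classes |
| $r\ge2N+4N/(d+4)$, and only then | a bounded ratio to $M^*_{\mathbf n}$ for every bounded density, with a probability kernel |
| $r\ge3N$, and only then | the i.i.d. rate at every Sobolev smoothness simultaneously |

The lower bounds come from fields with a smooth density which, with a controlled probability, produce exactly an i.i.d. sample from a rough density. The resulting clustering is cancelled by occasional repulsion. Balancing clustering against repulsion goes back to the point process of Baddeley and Silverman (1984); for stationary sequences with limited independence, see Bradley and Pruss (2009). The main task here is to measure how little this balancing contributes to the mixing coefficients.

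Section 2 contains the three inequalities on which the paper rests. Section 3 deals with the optimal bandwidth and Section 4 with rates of adaptation. All proofs are in Section 5.

## 2 Inequalities

We write $\widehat g(\xi)=\int e^{i\xi\cdot x}g(x)\,\mathrm dx$ and $\|g\|_{(s)}^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\widehat g(\xi)|^2\mathrm d\xi$. The following assumptions will be used.

**(A1)** The kernel $K$ is bounded, integrable and symmetric, and $\int K=1$.

**(A2)** The field belongs to $\mathcal X_\beta(\varepsilon)$.

**(A'2)** The field belongs to $\mathcal X_\alpha(\varepsilon)$, $K$ is continuous and $\widehat K$ is integrable.

**(A3)** $\sum_{k\ge1}k^{N-1}\sqrt{\varepsilon_k}<\infty$.

Set $\nu_S(g)=|S|^{-1}\sum_{\mathbf i\in S}g(X_{\mathbf i})-\int gf$, and define $U_{S,T}(h)$ and its degenerate part $W_{S,T}(h)$ by
$$U_{S,T}(h)=\frac1{|S||T|}\sum_{\mathbf i\in S,\,\mathbf j\in T}K_h(X_{\mathbf i}-X_{\mathbf j})=\langle K_h*f,f\rangle+(\nu_S+\nu_T)(K_h*f)+W_{S,T}(h).\tag{2}$$
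In the next two statements, $C$ depends only on $N$, $d$, $K$ and on upper bounds for $\|f\|_\infty$ and for the series in **(A3)**.

**Lemma 1** *Assume* **(A1)**, **(A2)** *or* **(A'2)**, *and* **(A3)**. *Let $S,T$ be disjoint nonempty finite sets.*

(i) *For bounded $g\in L^2$, $\ \mathbf E\,\nu_S(g)^2\le C|S|^{-1}\|g\|_2\|g\|_\infty$.*

(ii) *For $h>0$,*
$$\mathbf E\,W_{S,T}(h)^2\le C\Big(\frac{h^{-d}}{|S||T|}+\varepsilon_{\operatorname{dist}(S,T)}\,h^{-2d}\Big).$$

Our selection rule is a version of least squares cross-validation that compares two distant slabs. Choose a direction in which $\mathcal I_{\mathbf n}$ has length $\ell$. Let $S_1$ and $S_2$ consist of its first and last $\lfloor\ell/3\rfloor$ layers in that direction. Then $|S_1|=|S_2|\ge n/5$ and $\operatorname{dist}(S_1,S_2)\ge\lceil\ell/3\rceil$. Given $h_0\in[n^{-1/d},1]$, put
$$h_j=h_0e^{\sqrt j/d},\qquad\eta_j=\frac1{(j+1)\,nh_j^d},\qquad0\le j\le J=\lceil(\log n)^2\rceil.$$
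Note that $h_J\ge1$. Let $\hat\jmath$ be the smallest minimizer of
$$\|f_{\mathbf n,h_j}\|_2^2-2U_{S_1,S_2}(h_j)+\eta_j,\tag{3}$$
and set $f^\sharp_{\mathbf n}=f_{\mathbf n,h_{\hat\jmath}}$. The rule requires no knowledge of $f$ or $\varepsilon$.

**Proposition 2** *Under the assumptions of Lemma 1, for every $\delta\in(0,1]$,*
$$\mathbf E\|f^\sharp_{\mathbf n}-f\|_2^2\le(1+\delta)\min_{0\le j\le J}\{M_{\mathbf n}(h_j)+\eta_j\}+\frac C{\delta^3}\Big(\frac{(\log n)^6}n+n\,\varepsilon_{\lceil\ell/3\rceil}\,h_0^{-d}\Big).$$

The third inequality will show that the last term cannot be avoided. Fix a Gaussian density $f_0$ and a $C^\infty$ probability density $\varphi$ supported in $(0,\frac12)\times(0,1)^{d-1}$. For an integer $L\ge1$ and a *cell* $c\in\mathcal C=\{0,\dots,L-1\}^d$, let
$$\varphi^+_c(x)=L^d\varphi(Lx-c),\qquad\varphi^-_c(x)=L^d\varphi(Lx-c-\mathbf e_1/2),\qquad\theta=\frac{\inf_{[0,1]^d}f_0}{\|\varphi\|_\infty L^d},$$
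where $\mathbf e_1=(1,0,\dots,0)$. Then $\theta L^d\le1/2$. For $a\in(0,1]$ and $\omega\in\{-1,1\}^{\mathcal C}$, define the density
$$f_\omega=f_0+\frac{a\theta}2\sum_{c\in\mathcal C}\omega_c(\varphi_c^+-\varphi_c^-).$$
The functions $\varphi_c^\pm$ have disjoint supports. By scaling, and by interpolation when $s>0$ is not an integer,
$$|f_\omega-f_0|\le f_0/2,\qquad\|f_\omega-f_0\|_2=2\gamma a,\qquad\|f_\omega-f_0\|_{(s)}\le C_s\,aL^s,\tag{4}$$
where $\gamma>0$ and $C_s$ do not depend on $a$, $L$ or $\omega$. For a finite set $S$, let $Q_S$ be the average over $\omega$ of the product laws $f_\omega^{\otimes S}$.

**Lemma 3** *Fix $\mathbf n$, $L$, $a$ and $q\in(0,1]$, and put $\Lambda=1+2^Nn\theta a^2$. There is a field $(Y_{\mathbf i})$ with marginal density $f_0$, which is a translation equivariant function of an i.i.d. field, such that:*

(i) *any three of its variables are independent;*

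(ii) *for all disjoint finite $S,T$,*
$$\beta(S,T)\le\frac{q\Lambda}{n^2}\,(|S|+|T|)^4\,\mathbf 1_{\{\operatorname{dist}(S,T)<2\ell\}};$$

(iii) *$\mathcal L(Y_{\mathcal I_{\mathbf n}})\ge c_N\,q\Lambda^{-1}Q_{\mathcal I_{\mathbf n}}$ as measures, where $c_N>0$ depends only on $N$.*

When $\Lambda$ is bounded, an imitation that occurs with probability of order $q$ therefore contributes only $\mathrm O(q/n^2)$ to the coefficient between sets of fixed size. This factor $n^{-2}$ accounts for the term $2N$ in all our thresholds.

## 3 Optimal choice of the bandwidth

In this section **(A1)** is strengthened as follows.

**(A'1)** The kernel $K$ is a bounded symmetric probability density with $\int|u|^2K(u)\,\mathrm du<\infty$.

We take $h_0=n^{-1/d}$ and set
$$r_*=2N+\frac{4N}{d+4}.$$

**Theorem 4** *Assume* **(A'1)**.

(i) *If* **(A2)** *or* **(A'2)** *holds with $\varepsilon_k=\mathrm o(k^{-r_*})$, then*
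$$\limsup_{\mathbf n\to\infty}\frac{\mathbf E\|f^\sharp_{\mathbf n}-f\|_2^2}{M^*_{\mathbf n}}\le1.$$

(ii) *If* **(A2)** *or* **(A'2)** *holds with $\varepsilon_k=\mathrm O(k^{-r_*})$, this upper limit is finite.*

(iii) *If $\limsup_kk^{r_*}\varepsilon_k=\infty$, then for every sequence of estimators $(\tilde f_{\mathbf n})$ there is a field in $\mathcal X_0(\varepsilon)$ such that, along the cubes $\mathbf n=(\ell,\dots,\ell)$,*
$$\limsup_{\ell\to\infty}\frac{\mathbf E\|\tilde f_{\mathbf n}-f\|_2^2}{M^*_{\mathbf n}}=\infty.$$

No smoothness of $f$ is assumed. The field in (iii) does not depend on $\mathbf n$, and the estimators there need not be of kernel type. For a real-valued time series, $r_*=14/5$.

**Remark 5** *Under the hypotheses of Theorem 7 of Biau (2002), for each $b>0$,*
$$n^{4/(d+4)}M_{\mathbf n}(bn^{-1/(d+4)})\to\frac{b^4}4\Big\|\sum_{i,j}\frac{\partial^2f}{\partial x_i\partial x_j}\int u_iu_jK(u)\,\mathrm du\Big\|_2^2+\frac{\|K\|_2^2}{b^d}.$$
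*If the assumptions of Theorem 4* (i) *also hold, the upper limit of $n^{4/(d+4)}\mathbf E\|f_{\mathbf n}^\sharp-f\|_2^2$ is thus at most the infimum of this constant over $b$.*

## 4 Optimal rates of adaptation

Let now $\varepsilon_k=Rk^{-r}$ with $R,r>0$. Fix $B>0$, and let $\mathcal F_s$ be the set of densities with $\|f\|_\infty\le B$ and $\|f\|_{(s)}\le B$. For i.i.d. data, the minimax rate on $\mathcal F_s$ is $\psi_s=n^{-2s/(2s+d)}$ (see, for instance, Tsybakov (2009)). Given $0<s<t$, we ask how well an estimator can do on $\mathcal F_t$ if it keeps the rate $\psi_s$ on $\mathcal F_s$. One more assumption is needed.

**(A4)** $|1-\widehat K(\xi)|\le C|\xi|^t$ for some constant $C$ and all $\xi$.

**Theorem 6** (i) *Let $r>2N$ and $h_0=n^{-1/(2s+d)}$. Assume* **(A1)** *and* **(A4)**. *For $u\in[s,t]$, uniformly over $\mathbf n$ and over the fields that satisfy* **(A2)** *or* **(A'2)** *and have density in $\mathcal F_u$,*
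$$\mathbf E\|f^\sharp_{\mathbf n}-f\|_2^2\le C\Big(\psi_u+\frac{n^2}{\ell^r}\,\psi_s\Big).$$

(ii) *Let $r>0$ and $A>0$. There are a Gaussian density $f_0\in\mathcal F_t$ and constants $c,n_0>0$ with the following property. Suppose that $n\ge n_0$ and that an estimator $\tilde f_{\mathbf n}$ has MISE at most $A\psi_s$ for i.i.d. data from every $C^\infty$ density in $\mathcal F_s$. Then, for some field in $\mathcal X_0(\varepsilon)$ with density $f_0$ (the field depends on $\mathbf n$),*
$$\mathbf E\|\tilde f_{\mathbf n}-f_0\|_2^2\ge c\min\Big(1,\frac{n^2}{\ell^r}\Big)\psi_s.$$

Since $n\le\ell^N$, part (i) gives the rate $\psi_s$ on $\mathcal F_s$. Hence, for $r>2N$ and rectangles of any shape, the best rate on $\mathcal F_t$ among estimators with the optimal rate on $\mathcal F_s$ is exactly
$$\psi_t+n^2\ell^{-r}\psi_s.$$
The shape of the region thus affects the cost of adaptation, although it has no effect on the minimax rate. Cubes are the least favourable shape.

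For cubes and $r\le2N$, part (ii) shows that the rate on $\mathcal F_t$ is no better than $\psi_s$. The fields responsible have a Gaussian marginal and independent pairs, so they satisfy all the assumptions that Biau (2002) places on the field.

**Corollary 7** *Consider cubic regions, and let $\mathcal X$ be any one of $\mathcal X_0(\varepsilon)$, $\mathcal X_\beta(\varepsilon)$, $\mathcal X_\alpha(\varepsilon)$. Call a sequence of estimators optimal at $u$ if its MISE is $\mathrm O(\psi_u)$ uniformly over the fields in $\mathcal X$ with density in $\mathcal F_u$.*

(i) *A sequence optimal at both $s$ and $t$ exists if and only if*
$$r\ge N\Big(2+\frac{2t}{2t+d}-\frac{2s}{2s+d}\Big).$$

(ii) *A sequence optimal at every $u>0$ exists if and only if $r\ge3N$.*

## 5 Proofs

We write $\varepsilon_{\mathbf{ij}}=\varepsilon_{\|\mathbf i-\mathbf j\|_\infty}$ for $\mathbf i\ne\mathbf j$. Under **(A3)**, the sums $\sum_{\mathbf j\ne\mathbf i}\sqrt{\varepsilon_{\mathbf{ij}}}$ and $\sum_{\mathbf j\ne\mathbf i}\varepsilon_{\mathbf{ij}}$ are bounded by a constant.

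### 5.1 Proof of Lemma 1

**Proof of (i)** For $\mathbf i\ne\mathbf j$, the Cauchy–Schwarz inequality and the covariance inequality for bounded variables give
$$|\mathrm{Cov}(g(X_{\mathbf i}),g(X_{\mathbf j}))|\le\min\big(\|f\|_\infty\|g\|_2^2,\,4\varepsilon_{\mathbf{ij}}\|g\|_\infty^2\big)\le C\sqrt{\varepsilon_{\mathbf{ij}}}\,\|g\|_2\|g\|_\infty.$$
Also $\mathbf Eg(X_{\mathbf i})^2\le\|f\|_2\|g\|_2\|g\|_\infty$. Summation proves (i).

**Proof of (ii)** The variable $W=W_{S,T}(h)$ is the average over $S\times T$ of $H(X_{\mathbf i},X_{\mathbf j})$, where
$$H(x,y)=K_h(x-y)-K_h*f(x)-K_h*f(y)+\langle K_h*f,f\rangle.$$
Let $X'$ be an independent copy of the field, and let $W'$ be the average of $H(X_{\mathbf i},X'_{\mathbf j})$. We show that
$$|\mathbf EW^2-\mathbf EW'^2|\le C\varepsilon_{\operatorname{dist}(S,T)}h^{-2d},\qquad\mathbf EW'^2\le\frac{Ch^{-d}}{|S||T|}.\tag{5}$$

Assume **(A2)**. The square $W^2$ is an average of products $H(X_{\mathbf i},X_{\mathbf j})H(X_{\mathbf i'},X_{\mathbf j'})$. Each is bounded by $Ch^{-2d}$ and involves at most two sites of $S$ and two of $T$. This gives the first bound in (5).

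For the second we use the weights of Delyon (1990) and Viennet (1997). For $\mathbf i\ne\mathbf j$, let $w_{\mathbf{ij}}$ be the half-sum of the two marginal densities of the measure $|\mathcal L(X_{\mathbf i},X_{\mathbf j})-f\otimes f|$. Then $0\le w_{\mathbf{ij}}\le2f$ and $\int w_{\mathbf{ij}}\le2\varepsilon_{\mathbf{ij}}$, so $\|w_{\mathbf{ij}}\|_2\le C\sqrt{\varepsilon_{\mathbf{ij}}}$. For bounded $g$, the inequality $2|g(x)g(y)|\le g(x)^2+g(y)^2$ yields $|\mathrm{Cov}(g(X_{\mathbf i}),g(X_{\mathbf j}))|\le\int g^2w_{\mathbf{ij}}$. Consequently
$$\mathbf E\nu_S(g)^2\le\frac1{|S|}\int g^2w_S,\qquad w_S=f+\frac1{|S|}\sum_{\mathbf i\ne\mathbf j\in S}w_{\mathbf{ij}},\qquad\|w_S\|_2\le C.$$
Now $W'=\nu_S(G)$ with $G(x)=\nu'_T(K_h(x-\cdot))$, where $\nu'$ is built from $X'$. Apply the last inequality first conditionally on $X'$, and then to each $G(x)$. By Young's inequality,
$$|S||T|\,\mathbf EW'^2\le\iint w_S(x)w_T(y)K_h(x-y)^2\,\mathrm dx\,\mathrm dy\le\|w_S\|_2\|w_T\|_2\|K_h\|_2^2\le Ch^{-d}.$$

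Assume instead **(A'2)**. We use Lemma 2.2 of Dehling and Philipp (1982): for bounded random elements $\zeta,\zeta'$ of a separable real Hilbert space, and an absolute constant $C$,
$$|\mathbf E\langle\zeta,\zeta'\rangle-\langle\mathbf E\zeta,\mathbf E\zeta'\rangle|\le C\,\alpha(\sigma(\zeta),\sigma(\zeta'))\,\|\zeta\|_\infty\|\zeta'\|_\infty.\tag{6}$$
Regard $L^2(\mathbb R^d;\mathbb C)$ as a real Hilbert space, and put
$$u(x)(\xi)=(2\pi)^{-d/2}|\widehat K(h\xi)|^{1/2}e^{i\xi\cdot x},\qquad v(x)(\xi)=\operatorname{sign}(\widehat K(h\xi))\,u(x)(\xi).$$
Fourier inversion gives $K_h(x-y)=\langle u(x),v(y)\rangle$. Hence $H(x,y)=\langle\bar u(x),\bar v(y)\rangle$, where a bar denotes centring under $f$, and both vectors have norm at most $Ch^{-d/2}$. Applying (6) to $\bar u(X_{\mathbf i})\otimes\bar u(X_{\mathbf i'})$ and $\bar v(X_{\mathbf j})\otimes\bar v(X_{\mathbf j'})$ proves the first bound in (5).

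Let $\Gamma_{\mathbf{ii}'}=\mathbf E\,\bar u(X_{\mathbf i})\otimes\bar u(X_{\mathbf i'})$, viewed as an operator. For a unit vector $e$, Plancherel's theorem gives $\mathbf E\langle u(X_{\mathbf i}),e\rangle^2\le\|f\|_\infty\|K\|_1$. So $\Gamma_{\mathbf{ii}'}$ has operator norm at most $C$. By (6), its Hilbert–Schmidt norm satisfies
$$\|\Gamma_{\mathbf{ii}'}\|_{\rm HS}^2=\mathbf E\langle\bar u(X_{\mathbf i}),\Gamma_{\mathbf{ii}'}\bar u(X_{\mathbf i'})\rangle\le C\varepsilon_{\mathbf{ii}'}h^{-d}\qquad(\mathbf i\ne\mathbf i').$$
The same identity gives $\|\Gamma_{\mathbf{ii}}\|^2_{\rm HS}\le Ch^{-d}$. Therefore $|S|^{-2}\sum_{\mathbf i,\mathbf i'\in S}\Gamma_{\mathbf{ii}'}$ has Hilbert–Schmidt norm at most $Ch^{-d/2}/|S|$. Finally, $\mathbf EW'^2$ is the Hilbert–Schmidt inner product of this operator with its analogue for $v$ and $T$. This proves the second bound in (5). ∎

### 5.2 Proof of Proposition 2

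Let $T_j$ denote convolution by $K_{h_j}$, and put
$$e_j=T_jf-f,\qquad m_j=\|e_j\|_2^2+\eta_j,\qquad I_j=\|f_{\mathbf n,h_j}-f\|_2^2+\eta_j.$$
Write $W_j=W_{S_1,S_2}(h_j)$, $\nu=\nu_{\mathcal I_{\mathbf n}}$ and $\tilde\nu=\nu_{S_1}+\nu_{S_2}-\nu$. As $K$ is symmetric, $\langle f_{\mathbf n,h_j}-T_jf,g\rangle=\nu(T_jg)$ for $g\in L^2$. By (2), the criterion (3) thus equals $I_j-\|f\|_2^2-2\tilde\nu(T_jf)-2W_j$. Fix $k\in\{0,\dots,J\}$. The definition of $\hat\jmath$, and the expansion of the square in $I_j$, give
$$I_{\hat\jmath}\le I_k+2\tilde\nu(e_{\hat\jmath}-e_k)+2(W_{\hat\jmath}-W_k),\qquad m_j\le I_j-2\nu(T_je_j).\tag{7}$$

We first bound the linear terms. As in Goldenshluger and Lepski (2011), we use that the operators $T_j$ commute:
$$e_j-e_k=T_ke_j-T_je_k,\qquad T_je_j=T_kT_je_j-T_j(T_je_k-e_k).$$
We have $\|T_jg\|_2\le C\|g\|_2$, $\|T_jg\|_\infty\le Ch_j^{-d/2}\|g\|_2$ and $h_j^{-d}\le n(J+1)m_j$. Hence each of the functions $g=e_j-e_k$ and $g=T_je_j$ satisfies
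$$\|g\|_2\le C\sqrt{m_j+m_k},\qquad\|g\|_\infty\le C\sqrt{n(J+1)m_jm_k}.$$
By Lemma 1, with $\bar\varepsilon=\varepsilon_{\lceil\ell/3\rceil}$,
$$\frac{\mathbf E\tilde\nu(e_j-e_k)^2+\mathbf E\nu(T_je_j)^2}{m_j+m_k}\le C\sqrt{\frac{(J+1)m_k}n},\qquad\frac{\mathbf EW_j^2}{m_j}\le C(j+1)\Big(\frac1n+n\bar\varepsilon h_j^{-d}\Big).$$

Let $0<\delta\le1/16$ and define
$$Z=\sum_{j=0}^J\Big[\big(|\tilde\nu(e_j-e_k)|-\delta(m_j+m_k)\big)_++\big(|\nu(T_je_j)|-\delta(m_j+m_k)\big)_++\big(|W_j|-\delta m_j\big)_+\Big].$$
We use $(|x|-y)_+\le x^2/(4y)$ for $y>0$, together with $\sum_j(j+1)e^{-\sqrt j}<\infty$. This gives
$$\mathbf EZ\le\frac C\delta\Big(\sqrt{\frac{(J+1)^3m_k}n}+\frac{(J+1)^2}n+n\bar\varepsilon h_0^{-d}\Big)\le\delta m_k+\frac C{\delta^3}\,\mathcal R,$$
where $\mathcal R=(\log n)^6/n+n\bar\varepsilon h_0^{-d}$.

From (7),
$$I_{\hat\jmath}\le I_k+4\delta(m_{\hat\jmath}+m_k)+2Z,\qquad m_{\hat\jmath}\le I_{\hat\jmath}+2\delta(m_{\hat\jmath}+m_k)+2Z.$$
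The second inequality implies $m_{\hat\jmath}\le2I_{\hat\jmath}+m_k+4Z$. The first then becomes $(1-8\delta)I_{\hat\jmath}\le I_k+8\delta m_k+3Z$. Since $m_k\le\mathbf EI_k=M_{\mathbf n}(h_k)+\eta_k$, we obtain
$$\mathbf EI_{\hat\jmath}\le\frac{1+11\delta}{1-8\delta}\big(M_{\mathbf n}(h_k)+\eta_k\big)+\frac C{\delta^3}\,\mathcal R.$$
The fraction is at most $1+38\delta$. Replacing $\delta$ by $\delta/38$ ends the proof. ∎

### 5.3 Proof of Lemma 3

We first construct a law on the box $V=\prod_k\{1,\dots,2n_k\}$, which has $v=2^Nn\ge6$ sites. We then scatter independent copies of it over $\mathbb Z^N$.

**Step 1: a weight function.** Let $U$ be binomial with parameters $v-3$ and $\theta$, and set $\mu=\mathbf EU$ and $\Delta=4(\mu+2)$. Then $v\theta\le\Delta\le4v\theta+8$. We claim that there is a function $w$ on $[0,\infty)$ such that
$$0\le w\le\frac1\Delta,\qquad mw(m)\le1,\qquad|w(m)-w(m')|\le\frac{|m-m'|}{\Delta^2},\tag{8}$$
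$$\mathbf Ew(2+U)=\mathbf Ew(3+U)=:b\ge\frac1{8\Delta}.\tag{9}$$

Consider $\chi_1(x)=(1-x)_+$ and $\chi_2(x)=x(1-x)_+$, and put $D(\chi)=\mathbf E\chi((3+U)/\Delta)-\mathbf E\chi((2+U)/\Delta)$. Clearly $D(\chi_1)\le0$. Since $\chi_2'(x)\ge1-2x$ almost everywhere, $D(\chi_2)\ge\Delta^{-1}(1-2(3+\mu)/\Delta)\ge0$. So some convex combination $\chi$ of $\chi_1$ and $\chi_2$ has $D(\chi)=0$.

This $\chi$ takes values in $[0,1]$, is 1-Lipschitz, vanishes on $[1,\infty)$ and satisfies $\chi(x)\ge x-x^2$. The variable $(2+U)/\Delta$ has mean $1/4$ and variance at most $\mu/\Delta^2\le1/16$. Therefore $\mathbf E\chi((2+U)/\Delta)\ge1/8$, and $w(m)=\chi(m/\Delta)/\Delta$ satisfies (8) and (9).

**Step 2: a law on the box.** Give the sites of $V$ independent labels $c_{\mathbf i}$. Each cell is taken with probability $\theta$, and an extra label $\varnothing$ with probability $1-\theta L^d$. Each site will also receive a sign $\sigma_{\mathbf i}=\pm1$. Given labels and signs, the values at the sites are independent. The value at $\mathbf i$ has density $\varphi^{\sigma_{\mathbf i}}_{c_{\mathbf i}}$ if $c_{\mathbf i}$ is a cell, and density proportional to $f_0-\frac\theta2\sum_c(\varphi_c^++\varphi_c^-)$ otherwise. Independent uniform signs would produce the law $f_0^{\otimes V}$. Independent signs with mean $a\omega_c$ in cell $c$ would produce $f_\omega^{\otimes V}$.

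To generate the signs, set $\lambda=b/(a^2+b)$, so that
$$\lambda a^2=(1-\lambda)b\le\frac1\Delta,\qquad\lambda\ge\frac1{1+8a^2\Delta}\ge\frac1{65\Lambda}.\tag{10}$$
Independently of the labels, let $\tau=1$ with probability $\lambda$, and $\tau=-1$ otherwise. Then draw a graph $G$ on $V$ as follows.

- If $\tau=1$, mark each site independently with probability $a$. Join two marked sites when their labels are the same cell.
- If $\tau=-1$, treat the cells independently. In a cell carried by $m\ge2$ sites, choose a uniform matching of these sites with $\lfloor m/2\rfloor$ edges. Keep each edge independently with probability $m'w(m)$, where $m'$ is the largest odd integer not exceeding $m$.

In both cases $G$ is a disjoint union of cliques. Choose the signs uniformly subject to $\sigma_{\mathbf i}\sigma_{\mathbf j}=\tau$ on every edge, and call $P$ the resulting law of the values.

If $\tau=1$, the marked sites of a cell $c$ share a uniform sign $\omega_c$, and the other signs are independent and uniform. The conditional law of the values is therefore $Q_V$, whence
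$$P\ge\lambda Q_V.\tag{11}$$
If $\tau=-1$, then given the labels, a pair of sites in a cell with $m$ sites is an edge with probability $w(m)$. Two disjoint pairs in that cell are both edges with probability $(m'w(m))^2/(m'(m'-2))\le3w(m)^2$.

**Step 3: the marginals of $P$.** We prove that for $S\subset V$,
$$P_S=f_0^{\otimes S}\ \text{ if }|S|\le3,\qquad\|P_S-f_0^{\otimes S}\|\le\frac{3\Lambda|S|^4}{v^2}\ \text{ in general.}\tag{12}$$
We may assume $k=|S|\ge3$. Let $G_S$ be the set of edges inside $S$, and let $N_S$ be the number of unordered pairs of disjoint edges in $G_S$. Given the labels, $\tau$ and $G$, let $\rho$ be the density of $\sigma_S$ with respect to the uniform law on $\{-1,1\}^S$. In the $L^1$ norm of that law,
$$\Big\|\rho-1-\tau\sum_{\{\mathbf i,\mathbf j\}\in G_S}\sigma_{\mathbf i}\sigma_{\mathbf j}\Big\|_1\le4N_S.\tag{13}$$
Indeed, if $N_S=0$, then $G_S$ is empty, a single edge, or a triangle with $\tau=1$. In each case the left side vanishes. If $N_S\ge1$, every edge of $G_S$ is disjoint from another one, because $G_S$ is a disjoint union of cliques. The left side is then at most $2+|G_S|\le2+2N_S\le4N_S$.

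Average (13) conditionally on $c_S$. Passing from labels and signs to values cannot increase total variation, so
$$\|P_S-f_0^{\otimes S}\|\le\sum_{\{\mathbf i,\mathbf j\}\subset S}\mathbf E\big|\mathbf E\big(\tau\mathbf 1_{\{\mathbf i,\mathbf j\}\in G}\,\big|\,c_S\big)\big|+4\,\mathbf EN_S.\tag{14}$$

The inner conditional expectation vanishes unless $c_{\mathbf i}=c_{\mathbf j}\in\mathcal C$, an event of probability $L^d\theta^2\le\theta$. On this event, the common cell is carried by $2+U_1+U_2$ sites. Here $U_1$ counts the other sites of $S$ and $U_2$ the sites outside $S$. These are independent binomial variables with $k-2$ and $v-k$ trials. By (10), the conditional expectation equals
$$\lambda a^2-(1-\lambda)F(U_1)=(1-\lambda)(b-F(U_1)),\qquad F(u)=\mathbf Ew(2+u+U_2).$$
If $k=3$, then $F(0)=F(1)=b$ by (9), and $N_S=0$. This proves the first assertion of (12).

In general, $U_1+U_2$ is distributed as $U$ plus an independent Bernoulli variable, so $\mathbf EF(U_1)=b$ by (9). By (8), $\mathbf E|b-F(U_1)|\le2\mathbf EU_1/\Delta^2\le2k\theta/\Delta^2$. The sum in (14) is therefore at most $k^3\theta^2/\Delta^2\le k^3/v^2$.

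There are at most $k^4/8$ unordered pairs of disjoint pairs in $S$. By Step 2 and (10), each consists of two edges with probability at most
$$\theta^2\Big(\lambda a^4+\frac3{\Delta^2}\Big)\le\frac{\theta^2a^2}\Delta+\frac{3\theta^2}{\Delta^2}\le\frac{v\theta a^2+3}{v^2}\le\frac{3\Lambda}{v^2}.$$
Inserting both bounds in (14) gives (12).

**Step 4: the field.** Declare each $\mathbf z\in\mathbb Z^N$ active independently with probability $q/v$, and attach to it an independent copy of $P$ placed on $\mathbf z+V$. A site $\mathbf i$ takes its value $Y_{\mathbf i}$ from the lexicographically first active $\mathbf z$ with $\mathbf i\in\mathbf z+V$. If there is none, it receives an independent value with density $f_0$. This defines an equivariant function of an i.i.d. field.

Given the active set, a finite set $S$ splits into the parts $S_{\mathbf z}$ served by the various boxes and the unserved sites. The values on different parts are conditionally independent, so (i) follows from (12). Each site is served with probability at most $q$, and hence
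$$\|\mathcal L(Y_S)-f_0^{\otimes S}\|\le\frac{3\Lambda}{v^2}\,\mathbf E\sum_{\mathbf z}|S_{\mathbf z}|^4\le\frac{3q\Lambda|S|^4}{v^2}.$$
Applying this to $S$, $T$ and $S\cup T$ gives $\beta(S,T)\le3q\Lambda(|S|+|T|)^4/v^2$, and $v^2\ge4n^2$. If $\operatorname{dist}(S,T)\ge2\ell$, no translate of $V$ meets both sets, so $Y_S$ and $Y_T$ are independent. This proves (ii).

At least $n$ translates of $V$ contain $\mathcal I_{\mathbf n}$, and at most $3^Nn$ meet it. Consider the event that exactly one active translate meets $\mathcal I_{\mathbf n}$ and that this translate contains it. As $1-x\ge4^{-x}$ on $[0,\frac12]$, its probability is at least
$$n\,\frac qv\Big(1-\frac qv\Big)^{3^Nn}\ge2^{-N}4^{-(3/2)^N}q.$$
Together with (10) and (11), this proves (iii). ∎

### 5.4 Proof of Theorem 4

Under **(A'1)**, the function $1-\widehat K$ is continuous, is positive away from $0$ and tends to $1$ at infinity. At $0$ it is equivalent to a positive definite quadratic form. Consequently
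$$1-\widehat K(\xi)\asymp\min(|\xi|^2,1),\qquad\sup_{\xi\ne0}\Big|\frac{1-\widehat K(y\xi)}{1-\widehat K(\xi)}-1\Big|\to0\quad\text{as }y\to1.\tag{15}$$

**Proof of (i) and (ii)** Assumption **(A3)** holds because $r_*>2N$. Write $M_{\mathbf n}(h)=\mathsf B(h)+\mathsf V_{\mathbf n}(h)$, where $\mathsf B(h)=\|K_h*f-f\|_2^2$. By (15) and Plancherel's theorem, $\mathsf B(h)\ge c\min(h^4,1)$ with $c=c(f)>0$. Moreover $\mathsf B(h')/\mathsf B(h)\to1$ uniformly as $h'/h\to1$.

For $G\in L^1\cap L^2$, let $\mathsf C_{\mathbf{ij}}(G)=\int\mathrm{Cov}(G(x-X_{\mathbf i}),G(x-X_{\mathbf j}))\,\mathrm dx$. Then $\mathsf C_{\mathbf{ii}}(G)=\|G\|_2^2-\|G*f\|_2^2$. For $\mathbf i\neq\mathbf j$, apply Plancherel's theorem and the covariance inequality to the cosines and sines of $\xi\cdot X_{\mathbf i}$ and $\xi\cdot X_{\mathbf j}$. This gives $|\mathsf C_{\mathbf{ij}}(G)|\le8\varepsilon_{\mathbf{ij}}\|G\|_2^2$. Taking $G=K_h$ and $G=K_h-K_{h'}$, we get
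$$\mathsf V_{\mathbf n}(h)\le\frac C{nh^d},\qquad\big|\mathsf V_{\mathbf n}(h)^{1/2}-\mathsf V_{\mathbf n}(h')^{1/2}\big|\le\frac{C\|K-K_{h'/h}\|_2}{(nh^d)^{1/2}}.\tag{16}$$
These bounds need only **(A1)** in place of **(A'1)**.

As $K\ge0$, we also have $\mathsf C_{\mathbf{ij}}(K_h)\ge-\|f\|_2^2$. We use this for distinct sites within a distance $k_0$, where $k_0$ is so large that $8\sum_{\|\mathbf j-\mathbf i\|_\infty>k_0}\varepsilon_{\mathbf{ij}}\le1/2$. It follows that
$$n\mathsf V_{\mathbf n}(h)\ge\tfrac12\|K\|_2^2h^{-d}-(2k_0+1)^N\|f\|_2^2.$$
Thus $\mathsf V_{\mathbf n}(h)\ge c/(nh^d)$ for all small $h$, uniformly in $\mathbf n$. Combining the lower bounds for $\mathsf B$ and $\mathsf V_{\mathbf n}$,
$$M^*_{\mathbf n}\ge c\,n^{-4/(d+4)}.\tag{17}$$

Choose $h^*=h^*_{\mathbf n}$ with $M_{\mathbf n}(h^*)\le(1+1/n)M^*_{\mathbf n}$. Since $\mathsf B(h)\to0$ as $h\to0$, (16) shows that $M^*_{\mathbf n}\to0$. The lower bounds then force $h^*\to0$ and $n(h^*)^d\to\infty$. For large $\mathbf n$ there is therefore an index $j$ with $h_j\le h^*<h_{j+1}$. It satisfies $j\to\infty$, so $h_j/h^*\to1$. By the continuity property of $\mathsf B$, by (16) and by the continuity of dilations in $L^2$, we have $M_{\mathbf n}(h_j)/M_{\mathbf n}(h^*)\to1$. Also $\eta_j=\mathrm o(\mathsf V_{\mathbf n}(h^*))$.

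Proposition 2, inequality (17) and $n\le\ell^N$ now give
$$\limsup_{\mathbf n\to\infty}\frac{\mathbf E\|f^\sharp_{\mathbf n}-f\|_2^2}{M^*_{\mathbf n}}\le1+\delta+\frac C{\delta^3}\limsup_{\ell\to\infty}\ell^{r_*}\varepsilon_{\lceil\ell/3\rceil}.$$
This proves (ii), and (i) follows on letting $\delta\to0$.

**Proof of (iii)** All regions are now cubes, so $n=\ell^N$. For a field $X$ with density $f$, put
$$\mathsf R_\ell(X)=\mathbf E\|\tilde f_{\mathbf n}-f\|_2^2,\qquad\Phi_\ell(f)=\inf_{h>0}\Big\{\|K_h*f-f\|_2^2+\frac{\|K\|_2^2}{nh^d}\Big\}.$$
If $X$ is pairwise independent, then $M^*_{\mathbf n}\le\Phi_\ell(f)$. By (15), $\|K_h*f-f\|_2\le Ch^2\|f\|_{(2)}$.

*Form of the field.* We shall take $X_{\mathbf i}=Y^{(T_{\mathbf i})}_{\mathbf i}$. The $T_{\mathbf i}$ are i.i.d. nonnegative integers, with $\mathbf P(T_{\mathbf i}=k)=p_k$ for $k\ge1$ and $\sum_{k\ge1}p_k\le1/2$. The fields $T,Y^{(0)},Y^{(1)},\dots$ are independent, and $Y^{(0)}$ is i.i.d. with density $f_0$. For $k\ge1$, the field $Y^{(k)}$ is one of two kinds, both with $a=1$:

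- an i.i.d. field with some density $f_\omega$; or
- a field from Lemma 3 which satisfies (1) with $2^{-k}\varepsilon$ in place of $\varepsilon$.

Any such $X$ belongs to $\mathcal X_0(\varepsilon)$. It is an equivariant function of an i.i.d. field, hence stationary and ergodic. Any three of its variables are independent. The coefficient $\beta(S,T)$ is subadditive over independent fields, which gives (1). If $f_k$ is the density of $Y^{(k)}$, the density $f=f_0+\sum_{k\ge1}p_k(f_k-f_0)$ of $X$ is bounded and continuous by (4).

Let $X^{(k)}$ be obtained by replacing each $T_{\mathbf i}$ with $T_{\mathbf i}\mathbf 1_{\{T_{\mathbf i}\le k\}}$, and let $f^{(k)}$ be its density. The law of $X^{(k)}$ depends only on the first $k$ choices. We make the choices inductively so that, for an increasing sequence $(\ell_k)$,
$$\mathsf R_{\ell_k}(X^{(k)})>k\,\Phi_{\ell_k}(f^{(k)}).\tag{18}$$

*Choice of $p_k$.* Let $\varpi=\sum_{j>k}p_j$. Then $\|f-f^{(k)}\|_2\le2\gamma\varpi$. On a cube with $n$ sites, the law of $X$ dominates $(1-2\varpi)^n$ times that of $X^{(k)}$, since $\mathbf P(T_{\mathbf i}=0)\ge1/2$. By Minkowski's inequality,
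$$\mathsf R_\ell(X)^{1/2}\ge(1-2\varpi)^{n/2}\big(\mathsf R_\ell(X^{(k)})^{1/2}-2\gamma\varpi\big),\qquad\Phi_\ell(f)^{1/2}\le\Phi_\ell(f^{(k)})^{1/2}+4\gamma\varpi.$$
Once (18) holds, there is thus $\delta_k>0$ such that $\varpi\le\delta_k$ implies $\mathsf R_{\ell_k}(X)>k\,\Phi_{\ell_k}(f)$, whatever the later fields are. We take
$$p_k=2^{-k}\min(1/2,\delta_1,\dots,\delta_{k-1}).$$
With this choice, it only remains to achieve (18) at each stage.

*Choice of $Y^{(k)}$ and $\ell_k$.* Put $p=p_k$ and $g=f^{(k-1)}$, and note that $\|g\|_{(2)}<\infty$. For $\kappa>0$ and large $\ell$, take $L=\lfloor(\kappa n)^{1/d}\rfloor$. If $Y^{(k)}$ is i.i.d. with density $f_\omega$, then $X^{(k)}$ has density $g_\omega=g+p(f_\omega-f_0)$. Denote the corresponding expectation by $\mathbf E_\omega$. The bandwidth $h=\kappa^{1/(d+4)}/L$ and (4) give
$$\limsup_{\ell\to\infty}\max_\omega\Phi_\ell(g_\omega)\le C\kappa^{4/(d+4)},$$
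with $C$ independent of $\kappa$. Fix $\kappa$ so small that $k\max_\omega\Phi_\ell(g_\omega)<\gamma^2p^2$ for all large $\ell$.

Suppose first that there are arbitrarily large $\ell$ for which $\mathbf E_\omega\|\tilde f_{\mathbf n}-g_\omega\|_2^2\ge\gamma^2p^2$ for some $\omega$. A sufficiently large such $\ell$, with the corresponding i.i.d. field, gives (18).

Otherwise, since $\|g_\omega-g\|_2=2\gamma p$, Minkowski's inequality gives
$$\mathbf E_\omega\|\tilde f_{\mathbf n}-g\|_2^2\ge\gamma^2p^2\quad\text{for all large }\ell\text{ and all }\omega.$$
Let $Y^{(k)}$ be the field of Lemma 3 with $q=\min(1,\,2^{-k}4^{-4}n^2\varepsilon_{2\ell}/\Lambda)$. As $\varepsilon$ is nonincreasing, it satisfies (1) with $2^{-k}\varepsilon$. Now $f^{(k)}=g$, and $\Lambda$ stays bounded as $\ell\to\infty$. The observations from $X^{(k)}$ are obtained from those of $Y^{(k)}$ by a Markov kernel that does not depend on the law of $Y^{(k)}$. Hence Lemma 3 (iii) yields
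$$\mathsf R_\ell(X^{(k)})\ge c_Nq\Lambda^{-1}\gamma^2p^2\ge c'\min(1,n^2\varepsilon_{2\ell}),$$
with $c'>0$ independent of $\ell$. Since $\Phi_\ell(g)=\mathrm O(n^{-4/(d+4)})$, we obtain
$$\frac{\mathsf R_\ell(X^{(k)})}{\Phi_\ell(g)}\ge c''\min\big(n^{4/(d+4)},\,\ell^{r_*}\varepsilon_{2\ell}\big).$$
By the hypothesis and the monotonicity of $\varepsilon$, the right side is unbounded in $\ell$. A suitable $\ell=\ell_k>\ell_{k-1}$ gives (18), and the proof is complete. ∎

### 5.5 Proof of Theorem 6

**Proof of (i)** Assumption **(A3)** holds. Since $\widehat K$ is bounded, **(A4)** gives $|1-\widehat K(\xi)|\le C|\xi|^u$. By Plancherel's theorem and (16),
$$M_{\mathbf n}(h)\le C\Big(h^{2u}+\frac1{nh^d}\Big)\qquad\text{for }f\in\mathcal F_u.$$
The bandwidth $n^{-1/(2u+d)}$ lies in $[h_0,1]$, so it is within a factor $e^{1/d}$ of some $h_j$. For this $j$ we have $M_{\mathbf n}(h_j)+\eta_j\le C\psi_u$. Moreover $(\log n)^6/n\le C\psi_u$ and $n\varepsilon_{\lceil\ell/3\rceil}h_0^{-d}\le Cn^2\ell^{-r}\psi_s$. Proposition 2 with $\delta=1$ gives the result.

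**Proof of (ii)** Take $f_0$ Gaussian with variance so large that $\|f_0\|_\infty$ and $\|f_0\|_{(t)}$ are at most $B/2$. Define $a$ and $L$ by
$$\gamma^2a^2=A\psi_s,\qquad L=\big\lfloor(B/(2C_sa))^{1/s}\big\rfloor.$$
For large $n$ we have $a\le1$ and $L\ge1$, and every $f_\omega$ is a $C^\infty$ density in $\mathcal F_s$ by (4). Furthermore $n\theta a^2\le Cna^{2+d/s}\le C$, so $\Lambda$ is bounded.

For i.i.d. data from $f_\omega$, the hypothesis and Minkowski's inequality give
$$\mathbf E\|\tilde f_{\mathbf n}-f_0\|_2^2\ge(2\gamma a-\gamma a)^2=A\psi_s.$$
Apply Lemma 3 with $q=\min(1,\,4^{-4}n^2\varepsilon_{2\ell}/\Lambda)$. The resulting field belongs to $\mathcal X_0(\varepsilon)$ and has density $f_0$. By Lemma 3 (iii), the MISE of $\tilde f_{\mathbf n}$ on this field is at least
$$c_Nq\Lambda^{-1}A\psi_s\ge c\min(1,n^2\ell^{-r})\,\psi_s.\qquad∎$$

**Proof of Corollary 7** On cubes, $n^2\ell^{-r}=n^{2-r/N}$. The inequality in (i) is equivalent to $\min(1,n^{2-r/N})\psi_s=\mathrm O(\psi_t)$, so it is necessary by Theorem 6 (ii). For sufficiency, take a kernel whose Fourier transform is real, even, smooth, compactly supported and equal to $1$ near $0$. This kernel satisfies **(A1)**, the kernel conditions in **(A'2)**, and **(A4)** for every $t$. The inequality implies $r>2N$, so Theorem 6 (i) applies on $\mathcal X_\alpha(\varepsilon)$.

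In (ii), necessity follows from (i) on letting $s\to0$ and $t\to\infty$. If $r\ge3N$, use the same kernel with $h_0=n^{-1/d}$. Then $n\varepsilon_{\lceil\ell/3\rceil}h_0^{-d}\le C/n$, and the proof of Theorem 6 (i) gives the rate $\psi_u$ for every $u>0$. ∎
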